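# Sampling States by Importance: The Rollout Cost of Focused Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Classification-based reinforcement learning benefits from focusing on important states, but importance must be measured by rollouts. We show that important decisions can be sampled in their correct on-policy proportions without examining every decision. The setting is an episodic problem with horizon $H$, return in $[0,1]$, and a simulator that can restart from states it has generated. For any policy, $\tilde O(\tau^{-2})$ rollouts, a number polylogarithmic in $H$, yield a weighted sample of the decisions whose advantage is at least $\tau$ in magnitude. The sample coincides with an unbiased one except with negligible probability. Suppose that about $k$ decisions per episode carry all but $\epsilon$ of the importance, and that action probabilities are bounded below by a constant. Then an $O(\epsilon)$-optimal improvement step over a finite class $\Pi$ takes $\tilde O(k^3\log|\Pi|/\epsilon^4)$ rollouts. We prove that this rate is optimal up to logarithms for long horizons. If importance is concentrated in this way for every policy and start state, policy iteration reaches an approximate local optimum with a total number of rollouts polylogarithmic in $H$.

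**Key Words:** reinforcement learning, state importance, importance sampling, rollouts, lower bounds.

**Category:** I.2.6 [Artificial Intelligence]: Learning

## 1 Introduction

Long tasks, such as cycling across town or writing out a proof, consist of many decisions, of which only a few may affect the outcome. A cyclist on a smooth road can lean either way without consequence. At a pothole or in a gust of wind, the same choice may decide whether she falls. An agent that is told only how each ride ended must discover these moments before it can learn from them.

In classification-based reinforcement learning (RL), the agent labels states by simulating trajectories, called *rollouts*, and trains a classifier to choose actions [Lagoudakis and Parr, 2003]. Li, Bulitko and Greiner [Li et al., 2007] proposed weighting each state by its *importance*, the gap between its action values. They asked whether unimportant states could be pruned, whether importance could be combined with visitation probabilities, and what can be done without a generative model.

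Two obstacles stand in the way. Importance is measured by the same rollouts that produce the label, so pruning a state after measuring it saves no simulation. Searching for important states is not enough either, because a classifier that must trade one error against another needs those states in the right proportions.

This paper overcomes both obstacles for episodic problems with horizon $H$ and return in $[0,1]$, given a simulator that can restart from states it has generated.

- For every problem and policy, we sample the decisions of large advantage with unbiased weights, up to a negligible failure probability. The number of rollouts is polylogarithmic in $H$ (Theorem 1).
- If about $k$ decisions per episode carry all but $\epsilon$ of the importance, and action probabilities are bounded below by a constant, one improvement step over a finite class $\Pi$ costs $\tilde O(k^3\log|\Pi|/\epsilon^4)$ rollouts (Theorem 3).
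- Both exponents are necessary once $H$ exceeds a polynomial in $k/\epsilon$ (Theorem 4). Without restarts, order $H/\epsilon^2$ episodes are needed even for $k=1$ (Theorem 5).
- If importance is so concentrated for all policies and start states, the number of iterations needed to reach an approximate local optimum does not depend on $H$ (Theorem 7).

The agent is never told which states are important, and it uses no value-function approximator.

Section 2 fixes the notation, which Table 1 summarizes. Section 3 describes the improvement step, gives a motivating example and reviews earlier work. Section 4 states and proves the results, and Section 5 discusses what remains open.

Table 1: Glossary

| Symbol | Meaning |
|---|---|
| $d^\pi(s)$ | probability that $\pi$ visits $s$ |
| $A^\pi(s,a)$ | advantage, $Q^\pi(s,a)-V^\pi(s)$ |
| $G^\pi(s)$ | state importance (1) |
| $\mathbb A^\pi(h)$ | policy advantage of a classifier $h$ (5) |
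| $z_t,\ M_t$ | history at position $t$, and its expected return |
| $L$ | depth of bisection, $O(\log H)$ |
| $\eta$ | lower bound on action probabilities |

## 2 Foundations

We consider a finite Markov decision process (MDP) with action set $\mathcal A$ and episodes $s_1,a_1,\dots,s_H,a_H$. Time is part of the state. Rewards are nonnegative, and their sum $R$ along any trajectory is at most 1. A discounted problem takes this form after truncation and rescaling.

For a stochastic policy $\pi$, let $V^\pi$ and $Q^\pi$ be the value functions, $\mathcal V(\pi)$ the expected return, and $\mathcal L(\pi)=\mathcal V(\pi^*)-\mathcal V(\pi)$ the loss. As in [Li et al., 2007], the importance of a state is

$$G^\pi(s)=\max_aQ^\pi(s,a)-\min_aQ^\pi(s,a).\tag{1}$$

We use the policy-switching identity [Kakade and Langford, 2002, Li et al., 2007], which holds for any start distribution and any real rewards:

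$$\mathcal V(\pi')-\mathcal V(\pi)=\sum_sd^{\pi'}(s)\sum_a\big(\pi'(a|s)-\pi(a|s)\big)Q^\pi(s,a).\tag{2}$$

For $k\ge1$ and $0<\epsilon\le1$, call $\pi$ *$(k,\epsilon)$-focused* if

$$\sum_sd^\pi(s)\min\{G^\pi(s),\epsilon/k\}\le\epsilon.\tag{3}$$

This holds if an episode visits, on average, at most $k$ states of nonzero importance. It also holds if $k/2$ visits carry all but $\epsilon/2$ of the importance. No minimum gap is required.

A *rollout* begins either from the start distribution or from a previously generated state. The latter is a *restart*. It applies actions of the agent's choice and lasts at most until the episode ends. We measure cost by the number of rollouts.

Let $N=2^L$ be the least power of two with $N\ge2H+2$. We index the histories of an episode by *positions* $0,\dots,N$. The histories $z_0$ and $z_1$ are empty, $z_{2i}$ ends with $s_i$, and $z_{2i+1}$ ends with $a_i$. For $t\ge2H+2$, $z_t$ is the whole episode. Under $\pi$, the sequence $M_t=\mathbf E[R\mid z_t]$ is a martingale, and $M_{2i+1}-M_{2i}=A^\pi(s_i,a_i)$. Its increments are orthogonal, so every fixed family of non-overlapping intervals $[u,v]$ satisfies

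$$\sum_{[u,v]}\mathbf E(M_v-M_u)^2\le\operatorname{Var}R\le\tfrac14.\tag{4}$$

Let $\mathsf{Est}(z_t,\alpha)$ be the average total return of $\lceil\Lambda/\alpha^2\rceil$ rollouts of $\pi$ that continue $z_t$. By Hoeffding's inequality, its error exceeds $\alpha$ with probability at most $2e^{-2\Lambda}$.

**Convention.** We analyze our algorithms with each value of $\mathsf{Est}$ projected onto $[M_t-\alpha,M_t+\alpha]$. If this idealized algorithm calls $\mathsf{Est}$ at most $B$ times in expectation, the real one agrees with it except with probability $2Be^{-2\Lambda}$. A logarithmic $\Lambda$ makes this negligible. In particular, an idealized success probability of $0.9$ gives a real one of $2/3$ under a fixed budget of ten times the expected cost. The notation $\tilde O$ hides factors polynomial in $\Lambda$, $\log H$ and the logarithms of the quantities displayed.

## 3 Classification-based Policy Improvement

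### 3.1 The Improvement Step

Given $\pi$ and a finite class $\Pi$ of classifiers from states to actions, the agent seeks $h\in\Pi$ with the largest *policy advantage*

$$\mathbb A^\pi(h)=\sum_sd^\pi(s)A^\pi(s,h(s)).\tag{5}$$

The definition extends linearly to stochastic $h$. With two actions, maximizing (5) means minimizing the total of $d^\pi(s)G^\pi(s)$ over misclassified states. This is the objective of [Li et al., 2007] with visitation probabilities included.

Suppose $\pi(a|s)\ge\eta$ everywhere, and let $\mathcal I$ denote an indicator. The likelihood-ratio estimate [Williams, 1992]

$$R\sum_{i=1}^H\Big(\frac{\mathcal I(a_i=h(s_i))}{\pi(a_i|s_i)}-1\Big)$$

has mean $\mathbb A^\pi(h)$ and second moment at most $H/\eta$. A median of means therefore reaches accuracy $\epsilon$ with $O(H\log|\Pi|/(\eta\epsilon^2))$ episodes. If an oracle flagged the states of nonzero importance, the sum could be restricted to them, and their expected number would replace $H$. We determine the cost of doing without that oracle.

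### 3.2 Finding versus Sampling

A natural idea is to bisect an episode: estimate the value at its midpoint, and recurse wherever the value has changed. The following example shows that the resulting training set can be misleading.

Each ride contains one hazard at a random time, and $\pi$ leans left or right with equal probability. Before the hazard, the chance of success is $0.5$. At a pothole, the action changes this chance for the rest of the ride. In a gust, the action settles the outcome with probability $0.2$, as a success for right and a failure for left. Otherwise the chance returns at once to $0.5$.

Table 2: Two hazards of equal importance

| Hazard | Probability | $Q^\pi(\text{left})$ | $Q^\pi(\text{right})$ | Probability of occurring and leaving a lasting change |
|---|---|---|---|---|
| pothole | 0.25 | 0.6 | 0.4 | 0.25 |
| gust | 0.75 | 0.4 | 0.6 | 0.15 |

Always leaning right has policy advantage $0.05$, and always leaning left has $-0.05$. In a long ride, however, bisection sees essentially only the lasting changes. It finds five potholes for every three gusts, and so prefers the harmful classifier, although every label it collects is correct.

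### 3.3 Related Work

Existing analyses of classification-based policy iteration take the training states, or their distribution, as given. They allocate rollouts among these states [Dimitrakakis and Lagoudakis, 2008] or bound the effect of gap-weighted errors [Lazaric et al., 2016]. Conservative policy iteration [Kakade and Langford, 2002] optimizes (5), with bounds polynomial in the horizon. The benefit of restarts for exploration is studied in [Mhammedi et al., 2024].

The closest theoretical work is [Samanta et al., 2026]. It accelerates conservative policy iteration by sampling on-policy states of large advantage and updating only there. It assumes an oracle that recognizes such states, and samples by rejection. For policies with action probabilities bounded below, we build a weighted sampler from rollouts alone.

Bisection on Monte Carlo values has been used to locate errors and pivotal tokens in generated text [Luo et al., 2024, Abdin et al., 2024]. These methods do not provide on-policy weights. Estimating values throughout an episode [Kazemnejad et al., 2024, Bigelow et al., 2026] costs rollouts in proportion to the number of positions examined.

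We borrow bisection from this work. We also use two classical devices: estimating a reciprocal probability by a waiting time [Haldane, 1945], and splitting simulated paths [Kahn and Harris, 1951]. The new element is a recursion that combines them with controlled variance for every bounded martingale.

## 4 Focusing Rollouts on Important States

We first construct the sampler. We then apply it to a single improvement step, prove the matching lower bound, and turn to policy iteration.

### 4.1 The Importance-Sampling Theorem

For $0<t<N$, let $w$ be the largest power of two dividing $t$. Put $t^\pm=t\pm w$, and define the *level* $\ell(t)=L-\log_2w$. Thus $t$ is the midpoint of $[t^-,t^+]$ at step $\ell(t)$ of a bisection of $[0,N]$. Put $0^+=N$ and $\ell(0)=\ell(N)=0$. Both $t^-$ and $t^+$ have smaller level than $t$. The *left chain* of $t$ is $t^-,(t^-)^-,\dots,0$. It consists of exactly those $u$ with $u<t<u^+$.

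Fix a threshold $\tau\in(0,1]$, and let $\delta=\tau/(2L)$. Given a reference value $y$ and an estimate $y_t$ of $M_t$, define

$$\varphi_t=\big(|y_t-y|-\delta\ell(t)\big)_+^2.$$

Algorithm 1 bisects in search of positions where the value has left a band around $y$. A martingale cannot always return after leaving, so each such departure has some chance of being noticed. The algorithm measures this chance by trying to notice the departure again, and uses the number of attempts as a weight. One *run* is the call $\mathsf{Focus}(z_0,\mathsf{Est}(z_0,\delta/4))$.

**Algorithm 1** $\mathsf{Focus}(z_u,y)$, for an even position $u$.

```
extend z_u to position u⁺ by following π
c ← Test(z_{u⁺}, y);  lo ← u;  hi ← u⁺
while c > 0 and hi − lo > 1 do
    t ← (lo + hi)/2;  y_t ← Est(z_t, δ/4)
    if φ_t = 0 then lo ← t
    else
        repeat: extend z_t afresh to a history z' at t⁺; call Test(z', y)
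        until c of these tests have returned 1
        n ← the number of repetitions
        if t is odd then output (s, a, n), where z_t ends with s, a
        else call Focus(z_t, y_t) n times, independently
        c ← Binomial(n, φ_t);  hi ← t
```

**Algorithm 2** $\mathsf{Test}(z_v,y)$.

```
r ← √U, with U uniform on [0,1]
if r > δ and |Est(z_v, r/4) − y| ≤ r/2 then return 0
y_v ← Est(z_v, δ/4)
return 1 if φ_v > U, and 0 otherwise
```

The early exit of $\mathsf{Test}$ only saves rollouts. Whenever it is taken, any admissible $y_v$ has $|y_v-y|<r$, so the last line would also return 0. Hence $\mathsf{Test}$ is equivalent to drawing $y_v$ and returning 1 with probability $\varphi_v$.

**Theorem 1.** *For every MDP, policy $\pi$ and $\tau\in(0,1]$, under the convention of Section 2, one run uses $\tilde O(\tau^{-2})$ rollouts and outputs $O(L^3)$ triples, both in expectation. Let $X(s,a)$ be a bounded random vector that is zero whenever $|A^\pi(s,a)|<\tau$. Let $Z=\sum nX(s,a)$, summed over the output triples with an independent draw of $X$ for each. Then*

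$$\mathbf EZ=\sum_{s,a}d^\pi(s)\pi(a|s)\,\mathbf EX(s,a),\tag{6}$$

$$\mathbf E\|Z\|^2\le32L^5\sum_{s,a}d^\pi(s)\pi(a|s)\frac{\mathbf E\|X(s,a)\|^2}{A^\pi(s,a)^2},\tag{7}$$

*where the norm is Euclidean and $0/0=0$.*

Apart from the factor $32L^5$, (7) is the second moment obtained by drawing $(s,a)$ with probability $d^\pi(s)\pi(a|s)A^\pi(s,a)^2$ and weighting it by $A^\pi(s,a)^{-2}$. The sampler thus combines visitation and advantage without knowing either.

*Proof.* **Step 1: marked positions.** Consider an episode of $\pi$. Label each position independently with $y_t=\mathsf{Est}(z_t,\delta/4)$. Label each position $2i+1$ also with a draw $X_{2i+1}$ of $X(s_i,a_i)$, and set $X_t=0$ elsewhere. Let $\mathcal F_t$ contain the history and the labels up to $t$. Then $M_t$ is still a martingale for this filtration.

Mark position 0. For $0<t<N$, the *anchor* of $t$ is the largest marked position $u$ in its left chain, and $t$ is marked if $|y_t-y_u|>\delta\ell(t)$. The position $t^-$ is either the anchor itself or an unmarked position with the same anchor. Therefore

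$$|y_{t^-}-y_u|\le\delta(\ell(t)-1).\tag{8}$$

If $X_t\ne0$, then $t^-=t-1$ and $|M_t-M_{t^-}|\ge2L\delta$. By (8), $|y_t-y_u|>L\delta$, so $t$ is marked. Conversely, (8) shows that every marked $t>0$ has $|M_t-M_{t^-}|>\delta/2$. Applying (4) at each level, the expected number of these positions is at most $L/\delta^2$.

**Step 2: a single call.** Fix a call at a marked position $u$, with $y=y_u$. We may imagine that it draws all labels of its continuation in advance. Call $t\in(u,u^+)$ a *child* of $u$ if it is marked with anchor $u$. Equivalently, $\varphi_t>0$, and $\varphi_v=0$ for every $v>u$ in the left chain of $t$. To reach $t$, the variable *lo* must pass through all these $v$. Hence counts are computed only at children.

Let $n_t,c_t$ be the values computed at $t$, or zero if there are none. Let $c_{u^+}$ be the result of the first test.

Let $t$ be a child and $v=t^+$. Either $v=u^+$, or $\varphi_v=0$, or $v$ is a child, because the left chain of $v$ is contained in that of $t$. The loop reaches $t$ exactly when $c_v>0$, and it then has $c=c_v$. So $n_t$ is a sum of $c_v$ independent geometric variables with success probability

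$$\rho_t=\mathbf E[\varphi_v\mid\mathcal F_t].$$

We have $\varphi_v\ge(|M_v-y|-\delta/4-\delta(\ell(t)-1))_+^2$, which is convex in $M_v$. Jensen's inequality gives

$$\rho_t\ge\big(\sqrt{\varphi_t}+\delta/2\big)^2.\tag{9}$$

By (8), $|M_{t^+}-M_{t^-}|\le\sqrt{\varphi_v}+(2L-\frac32)\delta$. Since $\delta\le2\sqrt{\rho_t}$, Minkowski's inequality yields

$$\mathbf E[(M_{t^+}-M_{t^-})^2\mid\mathcal F_t]\le16L^2\rho_t.\tag{10}$$

We claim that if $v$ is $u^+$ or a child, then

$$\mathbf E[c_v\mid\mathcal F_v]=\varphi_v,\qquad\mathbf E[c_v(c_v-1)\mid\mathcal F_v]\le2\ell(v)\varphi_v.$$

This is clear for the Bernoulli variable $c_{u^+}$, and it also holds whenever $\varphi_v=0$. Suppose it holds for $v=t^+$, where $t$ is a child. The moments of a sum of geometric variables give

$$\mathbf E[n_t\mid\mathcal F_t]=1,\qquad\mathbf E[n_t^2\mid\mathcal F_t]\le\frac{\mathbf E[c_v(c_v-1)+2c_v\mid\mathcal F_t]}{\rho_t^2}\le\frac{2\ell(t)}{\rho_t}.\tag{11}$$

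The binomial variable $c_t$ then has conditional mean $\varphi_t$. Its second factorial moment is at most $2\ell(t)\varphi_t^2/\rho_t\le2\ell(t)\varphi_t$, by (9). Induction on the level proves the claim, and (11), for all children.

**Step 3: the mean.** Let $W_t$ be integrable and $\mathcal F_t$-measurable. Whenever a count $n$ is computed at position $t$, give the algorithm a credit of $nW_t$. The expected credit of a call at $u$, including its recursive calls, is

$$\mathbf E\Big[\sum_{u<t<u^+}\mathcal I(t\text{ marked})\,W_t\ \Big|\ \mathcal F_u\Big].\tag{12}$$

Indeed, each marked position in $(u,u^+)$ either is a child of $u$ or lies in $(t,t^+)$ for exactly one even child $t$. So (12) follows from $\mathbf E[n_t\mid\mathcal F_t]=1$ by induction on $u^+-u$. Taking $u=0$ and $W_t=X_t$ proves (6).

**Step 4: the second moment.** Let $Z_u$ be the contribution to $Z$ of a call at $u$, and let $\mu_t=\mathbf E[\sum_{t\le e<t^+}X_e\mid\mathcal F_t]$. For even marked $t$, $\mu_t$ is the mean of $Z_t$, and for odd $t$ it equals $X_t$. The recursive calls are conditionally independent, and a call computes at most $L$ counts. Hence

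$$\mathbf E\|Z_u\|^2\le L\,\mathbf E\sum_tn_t^2\|\mu_t\|^2+\mathbf E\sum_{t\text{ even}}n_t\,\mathbf E\big[\|Z_t\|^2\mid\mathcal F_t\big].$$

Unrolling this with (11) and (12) gives

$$\mathbf E\|Z\|^2\le2L^2\,\mathbf E\sum_{t>0\text{ marked}}\|\mu_t\|^2/\rho_t.$$

For odd $e$, write $A_e=M_e-M_{e-1}$. With sums over odd $e\in[t,t^+)$, the Cauchy–Schwarz inequality gives

$$\|\mu_t\|^2\le\mathbf E\Big[\sum_eA_e^2\ \Big|\ \mathcal F_t\Big]\ \mathbf E\Big[\sum_e\frac{\|X_e\|^2}{A_e^2}\ \Big|\ \mathcal F_t\Big].$$

By orthogonality, the first factor is at most the left side of (10). Each $e$ belongs to at most $L$ intervals $[t,t^+)$ with $t>0$. This proves (7).

**Step 5: the cost.** Charge each test to the position $t$ from which its history was extended. We use (12), with Wald's identity for the repeated tests. There are at most $1+2L/\delta^2$ tests in expectation. The extension and first estimate of a test cost $O(\Lambda\int_{\delta^2}^1dU/U)$ rollouts on average.

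A test makes its second estimate with probability at most $\delta^2+16(M_{t^+}-y)^2$. By (8),

$$|M_{t^+}-y|\le|M_{t^+}-M_t|+|M_t-M_{t^-}|+L\delta,$$

where the middle term is absent for $t=0$. By (4) and Step 1, there are $O(L^3)$ second estimates in expectation. A call enters its loop only after such an estimate. It then makes at most $L$ midpoint estimates and itself outputs at most one triple. The expected number of rollouts is therefore $O\big(\Lambda\delta^{-2}(L\log(1/\delta)+L^4)\big)=\tilde O(\tau^{-2})$. □

The theorem needs no lower bound on action probabilities. Neither does its consequence for policy gradients.

**Corollary 2.** *Let $\pi$ be differentiably parameterized with $\|\nabla\ln\pi(a|s)\|\le1$, and let $\tau,\epsilon\in(0,1]$. With $\tilde O(\tau^{-4}\epsilon^{-2})$ expected rollouts and with probability $0.9$, one can estimate $\nabla\mathcal V(\pi)$ to within*

$$\epsilon+\sum_{s,a:\ |A^\pi(s,a)|<\tau}d^\pi(s)\pi(a|s)\,|A^\pi(s,a)|.$$

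*Proof.* The gradient is $\sum_{s,a}d^\pi(s)\pi(a|s)A^\pi(s,a)\nabla\ln\pi(a|s)$, by (2). Run $\mathsf{Focus}$ with threshold $\tau/2$, and estimate each output's advantage to within $\tau/4$. If the estimate is below $3\tau/4$ in magnitude, let $X=0$. Otherwise let $X=\hat A\,\nabla\ln\pi(a|s)$, where $\hat A$ is a fresh unbiased estimate with variance at most $\tau^2$. Then $\mathbf E\|X\|^2\le5A^\pi(s,a)^2$. By (4), an episode has on average at most $\tau^{-2}$ steps with $|A^\pi|\ge\tau/2$. So $\mathbf E\|Z\|^2\le160L^5\tau^{-2}$. Average independent runs and apply Chebyshev's inequality. □

### 4.2 Focused Policy Improvement

Algorithm 3 turns the sampled decisions into a cost-sensitive training set, for any number of actions. Each state is accepted through one designated action only, so that it is not counted twice. In the algorithm, $\kappa\ge1$ is an upper bound on the expected number of visits to states with $G^\pi>\tau/2$, and $C$ is a large absolute constant.

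**Algorithm 3** Focused training set. Put $v=CL^5\kappa/\eta$ and $J=\lceil Cv\epsilon^{-2}\ln(2|\Pi|/\zeta)\rceil$.

1. Make $J$ runs of $\mathsf{Focus}$ with threshold $\tau/4$. Apply steps 2 and 3 to every output $(s,a,n)$.
2. Use $\mathsf{Est}$ to obtain $q_b$ within $\tau/24$ of $Q^\pi(s,b)$ for each action $b$. Accept the triple if $\hat G=\max_bq_b-\min_bq_b\ge3\tau/4$ and $a$ is the first maximizer of $|q_b-\sum_{b'}\pi(b'|s)q_{b'}|$.
3. If it is accepted, compute plain averages $\hat Q_b$ of $\lceil\tau^{-2}\ln(2|\mathcal A|)\rceil$ new rollouts for each $b$, and set $g(b)=(\hat Q_b-\sum_{b'}\pi(b'|s)\hat Q_{b'})/\pi(a|s)$. Otherwise set $g=0$.
4. Discard every run for which $Y=\sum n\|g\|_\infty$ exceeds $2v/\epsilon$.
5. Return the remaining examples, with objective $\hat{\mathbb A}(h)=J^{-1}\sum n\,g(h(s))$.

Maximizing $\hat{\mathbb A}$ takes one call to an exact cost-sensitive learner. Theorem 3 bounds the cost of this method. Theorems 4 and 5 show that the bound cannot be improved for long horizons, and that restarts are necessary.

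**Theorem 3.** *Suppose $\pi(a|s)\ge\eta$ everywhere, and let $\tau,\epsilon,\zeta\in(0,1]$. Algorithm 3 uses*

$$\tilde O\Big(\frac{|\mathcal A|\,\kappa\ln(2|\Pi|/\zeta)}{\eta\,\tau^2\epsilon^2}\Big)$$

*rollouts in expectation. With probability at least $1-\zeta$, every $h\in\Pi$ satisfies*

$$|\hat{\mathbb A}(h)-\mathbb A^\pi(h)|\le\epsilon+\sum_{s:\ G^\pi(s)<\tau}d^\pi(s)G^\pi(s).\tag{13}$$

*If $\pi$ is $(k,\epsilon)$-focused, take $\tau=\epsilon/k$ and $\kappa=2k$. The error is then at most $2\epsilon$, the maximizer of $\hat{\mathbb A}$ is $4\epsilon$-optimal, and the cost is $\tilde O\big(|\mathcal A|k^3\ln(2|\Pi|/\zeta)/(\eta\epsilon^4)\big)$.*

*Proof.* Let $\theta(s)=\Pr(\hat G\ge3\tau/4)$. Since $|\hat G-G^\pi(s)|\le\tau/12$, we have $\theta(s)=1$ if $G^\pi(s)\ge\tau$, and $\theta(s)=0$ if $G^\pi(s)\le\tau/2$. An accepted triple satisfies

$$|A^\pi(s,a)|\ge\hat G/2-\tau/12\ge7\hat G/18\ge\max\{\tau/4,\ G^\pi(s)/3\}.$$

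So Theorem 1 applies to both $X=g(h(s))$ and $X=\|g\|_\infty$.

Exactly one action is designated in step 2, so $\sum_a\pi(a|s)\mathbf E\,g(b)=\theta(s)A^\pi(s,b)$. By (6), a run has mean gain $\sum_sd^\pi(s)\theta(s)A^\pi(s,h(s))$. This differs from $\mathbb A^\pi(h)$ by at most the sum in (13).

Next, $\|g\|_\infty\le(G^\pi(s)+2\max_b|\hat Q_b-Q^\pi(s,b)|)/\pi(a|s)$. The maximum has second moment $O(\tau^2)$, by Hoeffding's inequality and a union bound. Thus (7) gives

$$\mathbf EY^2\le O(L^5/\eta)\sum_sd^\pi(s)\theta(s)\le v.$$

Step 4 therefore shifts each mean by at most $\mathbf EY^2/(2v/\epsilon)\le\epsilon/2$. After that step, the gain of a run is bounded by $2v/\epsilon$ and has variance at most $v$. Bernstein's inequality and a union bound over $\Pi$ give a further error of at most $\epsilon/2$. Each run costs $\tilde O(|\mathcal A|/\tau^2)$ rollouts. The last assertion follows from (3). □

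Since $\sum_a\pi(a|s)A^\pi(s,a)^2\ge\eta G^\pi(s)^2/2$, inequality (4) shows that $\kappa=2/(\eta\tau^2)$ is always valid. A training set pruned at a fixed threshold therefore has cost polylogarithmic in $H$ in every MDP.

**Theorem 4.** *There is an absolute constant $C'$ with the following property. Let $k\ge1$ and $0<\epsilon\le1/400$, let $p$ be a positive integer, and let $H\ge(k/\epsilon)^{C'}$ be a power of 16. There are a class with $|\Pi|=H^p$ and a family of two-action MDPs in which the uniform policy $\pi$ visits on average at most $k$ states of nonzero importance, such that the following holds. Any algorithm that returns a $4\epsilon$-optimal classifier for (5) with probability $2/3$ on every member needs a budget of $\Omega(p\,k^3/\epsilon^4)$ rollouts, even with restarts.*

As $p=\log|\Pi|/\log H$, this matches Theorem 3 up to logarithms. The construction mixes $k$ decisions of importance about $\epsilon/k$ with about $(k/\epsilon)^2$ chance events of the same size. Locating any one event costs about $(k/\epsilon)^2$ rollouts.

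*Proof.* **Step 1: reduction to testing.** The actions are $\pm1$. Let $\chi_1,\dots,\chi_H$ be the rows of a Hadamard matrix. For any set $I$ of times and any signs $a_i$,

$$\frac1H\sum_j\Big(\sum_{i\in I}a_i\chi_j(i)\Big)^2=|I|.\tag{14}$$

Each episode has one of $p$ visible contexts, chosen uniformly. A classifier selects one row for each context and plays its $i$th entry at time $i$. Each context has an unknown correct row $j$. Within that context, $\chi_j$ will have policy advantage at least $8\epsilon$, and all other rows will have policy advantage 0. The only reward comes at the end.

We hide everything in the state except context and time. To do so, replace each state by many copies, entered uniformly at random, and randomly permute the names within each context and time. Unless some copy is generated twice, the observed names are distinct random strings that carry no information. The probability of a repetition tends to zero as the number of copies grows. We may therefore assume that the agent sees only contexts, times and rewards. We may also assume that it completes every rollout.

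Let the budget be $pn/10$, and draw the correct rows uniformly. A $4\epsilon$-optimal classifier is correct in at least half the contexts. In a random context, the agent is thus correct with probability at least $1/3$, up to an arbitrarily small error. It uses more than $n$ rollouts there with probability at most $1/10$. By simulating the other contexts, we obtain an agent for one context that uses at most $n$ rollouts and identifies $j$ with probability at least $0.23$.

Let $P_j$ be the law of its transcript, and let $P_0$ be its law in any environment that does not depend on $j$. Under $P_0$ it succeeds with probability at most $1/H\le0.03$. Pinsker's and Jensen's inequalities give

$$\frac1H\sum_j\mathrm{KL}(P_0\|P_j)\ge0.08.\tag{15}$$

**Step 2: the instance.** Put $\lambda=32\epsilon/k\le1/8$, $m=1/(128\lambda^2)$ and $q=k/m\le1$. The state contains an integer $x$, initially 0, and a type drawn afresh at each time $i$.

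- With probability $qm/H$ the state is a *decision*. It carries a sign $\sigma$ with mean $\chi_j(i)/2$, and action $a$ adds $\sigma a$ to $x$.
- With probability $(1-q)m/H$ it is a *chance event*, and either action adds a fair random sign to $x$.
- Otherwise $x$ does not change.

We call states of the first two types *events*. The final reward is Bernoulli with mean $\psi(x)$, the projection of $\frac12+\lambda x$ onto $[\frac14,\frac34]$. For $P_0$, make the signs $\sigma$ fair.

Only decisions have nonzero importance, and there are $k$ of them on average. Under $\pi$, the increments of $x$ are independent, identically distributed and symmetric. Let $S$ be a sum of $H-1$ of them. Chebyshev's inequality gives $|S|\le1/(8\lambda)$ with probability at least $1/2$, so $\Gamma=\mathbf E[\psi(S+1)-\psi(S-1)]\ge\lambda$. Hence

$$\mathbb A^\pi(\chi_{j'})=\sum_i\frac kH\cdot\frac{\chi_j(i)\chi_{j'}(i)}2\cdot\frac\Gamma2=\frac{k\Gamma}4\,\mathcal I(j'=j),$$

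and $k\Gamma/4\ge8\epsilon$, as required.

Suppose that $n\le1/(1000k\lambda^4)$. We will contradict (15). Call a quantity *negligible* if it is at most a fixed polynomial in $k/\epsilon$ divided by a fixed positive power of $H$.

**Step 3: information comes from exposed events.** The generated states form a tree with one leaf per rollout. Divide time into intervals of length $\sqrt H$. The nodes created by one rollout in one interval form a *block*. Every block except the first of each rollout has full length.

A *stretch* is a maximal sequence of consecutive nodes in a block, none of which is ever used for a restart. An event is *concealed* if it is the only event in a full block and lies in a stretch of length at least $H^{1/4}$. All other events are *exposed*.

Enlarge the transcript by revealing everything about the exposed events, and the stretch $I$ and increment $\xi$ of each concealed event. Moving a concealed event within its stretch, or changing its type while keeping $\xi$, changes no reward probability. So under $P_0$, given this record, the concealed events are independent. Each is uniform on its stretch and is a decision with probability $q$. In that case $\sigma=\xi a_i$, where $a_i$ is the action taken there.

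If all hidden variables were revealed, the likelihood ratio would be $\prod(1+\sigma\chi_j(i)/2)$ over the decisions. The likelihood ratio of the record is its conditional expectation, which is $\prod_e(1+b_e)$ over the events. Here $b_e=\sigma\chi_j(i)/2$ for an exposed decision, $b_e=0$ for an exposed chance event, and

$$b_e=\frac{q\,\xi}{2|I|}\sum_{i\in I}a_i\chi_j(i)$$

for a concealed event.

Each $\sigma$ is fair when it is generated, so $\mathbf E_0\sum_eb_e=\mathbf E_0\sum\sigma\chi_j(i)/2=0$. Also, $-\ln(1+b)\le-b+b^2$ for $|b|\le\frac12$. There are at most $nm$ events on average, so (14) gives

$$\frac1H\sum_j\mathrm{KL}(P_0\|P_j)\le\tfrac14\mathbf E_0[\#\text{exposed decisions}]+nmH^{-1/4}.\tag{16}$$

Under $P_0$, the type of an event affects nothing until the agent restarts at that very node, and the event is then exposed in either case. Therefore

$$\mathbf E_0[\#\text{exposed decisions}]=q\,\mathbf E_0[\#\text{exposed events}].\tag{17}$$

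**Step 4: few events are exposed.** Events that lie in a partial block, or share a block, have expected number $O(nm^2/\sqrt H)$. This is negligible. Any other exposed event $e$ has a restart node in its block within distance $H^{1/4}$. Consider the first moment at which the agent selects such a node.

Put $B=\lambda^{-2}$. Among the leaves whose paths branch away from the block's rollout inside the block, call those that branch before $e$ *early* and those that branch after $e$ *late*. Let $E_e$ be the event that this moment occurs while there are at most $B$ early leaves.

Condition on everything before the block is created, on its having exactly one event, and on that event's increment $\xi$. The position $e$ is then uniform. Let $P^e$ be the law given the position. Let $P^\circ$ be the artificial law in which the block has no event and $\xi$ is added on entering it. The law $P^\circ$ does not depend on $e$.

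Up to the moment in question, these two laws differ only in the rewards of early leaves. Their means lie in $[\frac14,\frac34]$ and differ by at most $\lambda$. Each early leaf therefore multiplies the conditional second moment of the likelihood ratio by at most $1+16\lambda^2/3$. Stopping after $\lfloor B\rfloor$ such leaves and applying the Cauchy–Schwarz inequality gives

$$P^e(E_e)\le\exp(3)\sqrt{P^\circ(E_e)}.$$

There are at most $n$ restarts, so $\sum_eP^\circ(E_e)\le3nH^{1/4}$. Averaging over the $\sqrt H$ positions bounds the probability of $E_e$ by $O(\sqrt n\,H^{-1/8})$. The same argument applies to late leaves, with $\xi$ added as the block's own rollout leaves the block. Summed over all events, both cases are negligible.

It remains to count blocks with more than $B$ early leaves and more than $B$ late leaves. Call a node of the final tree *big* if more than $B$ leaves descend from it. In such a block, $e$ and its ancestors are big. There are two possibilities.

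- Some early branch begins with a big node. Then a node of the block has two big children. The tree has at most $n/B$ lowest big nodes, and hence at most $n/B$ such forks.
- No early branch begins with a big node. Then more than $B$ leaves have their last big ancestor in this block. This also happens for at most $n/B$ blocks.

So the expected number of exposed events is at most $2n\lambda^2$ plus a negligible amount. For large $C'$, (16) and (17) bound the average divergence by

$$qn\lambda^2/2+0.01=64k\lambda^4n+0.01\le0.074.$$

This contradicts (15). Hence $n>1/(1000k\lambda^4)=\Omega(k^3/\epsilon^4)$. □

**Theorem 5.** *Let $0<\epsilon\le1/32$, and let $H\ge64$ be a power of two. Without restarts, the task of Theorem 4 requires $\Omega(pH/\epsilon^2)$ episodes in the worst case, even if every episode has exactly one state of nonzero importance and that importance is 1.*

*Proof.* Use Step 1 of the preceding proof. Place a single decision at a uniformly random time $i$, with a sign $\sigma$ of mean $16\epsilon\chi_j(i)$. The final reward is $\mathcal I(a_i=\sigma)$. Row $j$ has policy advantage $8\epsilon$, and the other rows have 0. An episode has mean reward $(1+b)/2$, where $b=(16\epsilon/H)\sum_ia_i\chi_j(i)$. With fair signs under $P_0$, it contributes $-\frac12\ln(1-b^2)\le b^2$ to the divergence. By (14), the average of $b^2$ over $j$ is $256\epsilon^2/H$. The chain rule and (15) finish the proof. □

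### 4.3 Focused Policy Iteration

Cheap improvement steps are not sufficient for cheap policy iteration. A classifier acts at all $H$ steps, so the usual safe step size shrinks with $H$. An oracle can confine the update to important states [Samanta et al., 2026]. We use such a confined update only inside a proof.

Call the *MDP* $(k,\epsilon)$-focused if (3) holds for every policy and every start state. The important states may differ from one policy to another.

**Lemma 6.** *In a $(k,\epsilon)$-focused MDP, let $\alpha=\epsilon/(4k^2)$. For all policies $\pi$ and $\tilde\pi$,*

$$\mathcal V\big((1-\alpha)\pi+\alpha\tilde\pi\big)-\mathcal V(\pi)\ge\alpha\big(\mathbb A^\pi(\tilde\pi)-\tfrac72\epsilon\big).$$

*Proof.* Put $\tau=\epsilon/k$, $\Delta=\tilde\pi-\pi$ and $K=\{s:G^\pi(s)\ge\tau\}$. Since $\tau G\le\min\{G,\tau\}$, every policy meets expected total importance at most $k$ from every state.

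Consider any policy $\pi'=\pi+w\Delta$ with a state-dependent weight $w(s)\in[0,\alpha]$. By (2), each state value has derivative at most $\alpha k=\tau/4$ in magnitude along the segment from $\pi$ to $\pi'$. Hence $|G^{\pi'}-G^\pi|\le\tau/2$. Applying (3) to $\pi'$ gives

$$\sum_{s\in K}d^{\pi'}(s)\le2k,\qquad\sum_{s\notin K}d^{\pi'}(s)G^{\pi'}(s)\le\tfrac32\epsilon.\tag{18}$$

First update only on $K$, and call the result $\pi_1$. Let $f(s)=\sum_a\Delta(a|s)Q^\pi(s,a)$, so that $|f|\le G^\pi$. By (2),

$$\mathcal V(\pi_1)-\mathcal V(\pi)=\alpha\sum_{s\in K}d^{\pi_1}(s)f(s).$$

Now treat $f(s)\mathcal I(s\in K)$ as a reward. Its state values under $\pi$ are at most $k$ in magnitude. By (2) and (18), replacing $d^{\pi_1}$ by $d^\pi$ in the last sum changes it by at most $2k\cdot\alpha\cdot2k=\epsilon$. By (3), adding the states outside $K$ changes it by at most another $\epsilon$. The sum is therefore at least $\mathbb A^\pi(\tilde\pi)-2\epsilon$.

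Finally, raise $w$ from 0 to $\alpha$ outside $K$. By (2) and (18), the derivative of $\mathcal V$ along this path is at least $-\frac32\epsilon$. □

**Algorithm 4** Focused policy iteration. Put $\tau=\epsilon/k$, $\alpha=\epsilon/(4k^2)$ and $T=\lceil4k^2/\epsilon^2\rceil$. Start with the uniform policy $\pi$, and repeat at most $T$ times:

1. Run Algorithm 3 with $\kappa=2k$, $\eta=\tau/|\mathcal A|$ and $\zeta=1/(10T)$. Let $h$ maximize $\hat{\mathbb A}$.
2. If $\hat{\mathbb A}(h)\le8\epsilon$, return $\pi$.
3. Let $\tilde\pi=(1-\tau)h+\tau\cdot\text{uniform}$, and set $\pi\leftarrow(1-\alpha)\pi+\alpha\tilde\pi$.

**Theorem 7.** *In a $(k,\epsilon)$-focused MDP, Algorithm 4 makes at most $T$ calls to the learner and uses $\tilde O(|\mathcal A|^2k^6\ln(2|\Pi|)/\epsilon^7)$ rollouts in expectation. With probability $0.9$, it returns a policy $\pi$ with $\mathbb A^\pi(h)\le10\epsilon$ for all $h\in\Pi$. In that case,*

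$$\mathcal L(\pi)\le\Big(\max_{s:\,G^\pi(s)>0}\frac{d^{\pi^*}(s)}{d^\pi(s)}\Big)(10\epsilon+\epsilon_\Pi),$$

*where $\epsilon_\Pi=\min_{h\in\Pi}\sum_sd^\pi(s)\big(\max_aQ^\pi(s,a)-Q^\pi(s,h(s))\big)$ is the least weighted classification error in the class.*

*Proof.* Every iterate gives each action probability at least $\tau/|\mathcal A|$. Theorem 3 bounds the cost and shows that, with probability $0.9$, all estimates are accurate to $2\epsilon$. Assume they are.

Total importance is at most $k$, so $|\mathbb A^\pi(\tilde\pi)-\mathbb A^\pi(h)|\le\tau k=\epsilon$. An iteration that does not stop therefore has $\mathbb A^\pi(\tilde\pi)\ge5\epsilon$. By Lemma 6, it gains at least $\frac32\alpha\epsilon$. Since $T$ such gains would exceed 1, the algorithm stops, and then every policy advantage is at most $10\epsilon$.

The last claim follows the argument of [Kakade and Langford, 2002]. By (2), $\mathcal L(\pi)\le\sum_sd^{\pi^*}(s)\max_aA^\pi(s,a)$. The terms are nonnegative and vanish where $G^\pi=0$. Moreover, $\sum_sd^\pi(s)\max_aA^\pi(s,a)=\max_h\mathbb A^\pi(h)+\epsilon_\Pi$. □

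## 5 Future Work and Conclusions

Several questions remain open. Theorem 4 requires a long horizon, so the transition between the rates $H/\epsilon^2$ and $k^3/\epsilon^4$ is not determined. We have not shown that the dependence on $\eta$ and $|\mathcal A|$ is optimal, or that the exponents in Theorem 7 are. That theorem gives a small loss only when its visitation ratio and classification error are small. Finally, the logarithmic factors in Theorem 1 are large, and a practical sampler would need to reduce them.

We have shown that an agent with restarts can sample its important decisions in their on-policy proportions, using a number of rollouts polylogarithmic in the horizon. When few decisions matter, this gives an improvement step whose cost is optimal up to logarithms for long horizons. When few decisions matter under every policy, the saving extends to a complete run of classification-based policy iteration.

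## References

[Abdin et al., 2024] Abdin, M., et al. (2024). Phi-4 technical report. arXiv:2412.08905.

[Bigelow et al., 2026] Bigelow, E., Zur, A., Grant, S., et al. (2026). Forking fast: Efficiently estimating uncertainty dynamics in text generation. arXiv:2608.19611.

[Dimitrakakis and Lagoudakis, 2008] Dimitrakakis, C. and Lagoudakis, M. G. (2008). Algorithms and bounds for rollout sampling approximate policy iteration. arXiv:0805.2015.

[Haldane, 1945] Haldane, J. B. S. (1945). On a method of estimating frequencies. *Biometrika*, 33(3):222–225.

[Kahn and Harris, 1951] Kahn, H. and Harris, T. E. (1951). Estimation of particle transmission by random sampling. *National Bureau of Standards Applied Mathematics Series*, 12:27–30.

[Kakade and Langford, 2002] Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. In *Proceedings of ICML-02*, pages 267–274.

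[Kazemnejad et al., 2024] Kazemnejad, A., Aghajohari, M., Portelance, E., et al. (2024). VinePPO: Unlocking RL potential for LLM reasoning through refined credit assignment. arXiv:2410.01679.

[Lagoudakis and Parr, 2003] Lagoudakis, M. G. and Parr, R. (2003). Reinforcement learning as classification: Leveraging modern classifiers. In *Proceedings of ICML-03*, pages 424–431.

[Lazaric et al., 2016] Lazaric, A., Ghavamzadeh, M., and Munos, R. (2016). Analysis of classification-based policy iteration algorithms. *Journal of Machine Learning Research*, 17(19):1–30.

[Li et al., 2007] Li, L., Bulitko, V., and Greiner, R. (2007). Focus of attention in reinforcement learning. *Journal of Universal Computer Science*, 13(9):1246–1269.

[Luo et al., 2024] Luo, L., Liu, Y., Liu, R., et al. (2024). Improve mathematical reasoning in language models by automated process supervision. arXiv:2406.06592.

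[Mhammedi et al., 2024] Mhammedi, Z., Foster, D. J., and Rakhlin, A. (2024). The power of resets in online reinforcement learning. arXiv:2404.15417.

[Samanta et al., 2026] Samanta, A., Magesh, A., Jain, A., et al. (2026). Credit assignment with resets in language model reasoning. arXiv:2605.25507.

[Williams, 1992] Williams, R. J. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8:229–256.
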